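\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ni}{{\mathcal{N}_i}}
\newcommand{\nJ}[1]{\|#1\|_J}

\title{Robust distributed model predictive control with admissible terminal sets and bounded inputs: a short proof of feasibility and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof that the robust distributed model predictive controller of Wang and Manzie is recursively feasible and input-to-state stable. The cost is treated as a squared norm on predicted trajectories. One triangle inequality then gives a linear recursion for the square root of the optimal cost, and hence exponential decay with a linear disturbance gain. We assume that the terminal sets are admissible for the tightened constraints and, for stability, that the input set is bounded. The original proof uses both conditions, although the original theorems do not list them, and examples show that neither can simply be dropped. For unbounded convex input sets and a convex set of terminal radii, a separate argument bounds the state in terms of the initial optimal cost and the disturbance.
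\end{abstract}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving a finite-horizon problem at each sampling instant \cite{RMD}. For a network of coupled systems, distributed MPC (DMPC) shares this computation among the agents, which requires separable terminal ingredients. Separable terminal costs can be built from the relaxed Lyapunov conditions of \cite{JL}, and local terminal sets can be resized online \cite{Conte,DEL}.

Bounded disturbances can be accommodated by tightening the constraints along the horizon \cite{CRZ,RH,AKLA}. Wang and Manzie \cite{WM} combined this technique with adaptive local terminal sets. Their main result, Theorems~1 and~2 of \cite{WM}, is recursive feasibility and input-to-state stability (ISS) of the closed loop.

The usual proof of such a result has three parts. The effect of the disturbance on the cost of a shifted solution is estimated on a compact set, the optimal cost is bounded by comparison functions, and an ISS-Lyapunov theorem \cite{JW,Limon} is invoked. In \cite{WM} the first part is a stage-by-stage expansion with four constants per agent. The most compact version we know, \cite[Theorem~2]{LKZ}, is written for a different controller. It appeals to Lipschitz continuity for the first part, and to cited theorems for the global upper bound and the third part.

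The closest argument to ours is that of Liao-McPherson et al.\ \cite[Section~IV]{LM}, who use the square root of the optimal cost and sum a geometric series. They treat input constraints only and work on a sublevel set. Their perturbation step is Lipschitz continuity of that square root, which they derive from co-coercivity of the solution map. That derivation needs a constraint set independent of the state, which is not the case here.

Our simplification is to estimate the \emph{candidate solution} instead of the value function. The candidate is a linear function of the old solution plus a linear function of the disturbance, and the triangle inequality for the cost norm separates the two. No expansion of the cost, continuity of the value function or ISS-Lyapunov theorem is needed. The candidate itself comes from \cite{CRZ,RH,WM}, the square root from \cite{LM}, and the passage from a local to a global upper bound is standard \cite[Proposition~2.16]{RMD}. All these steps are proved below. The results are as follows.
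\begin{itemize}
\item If the terminal sets are admissible for the tightened constraints, the closed loop is recursively feasible (Theorem~\ref{th:rf}). If also the input set is bounded, it is exponentially ISS with linear gain on the whole feasible set (Theorem~\ref{th:iss}).
\item For unbounded input sets, with the same terminal condition and a convex set of terminal radii, ISS holds whenever the optimal cost is bounded on bounded sets of feasible states (Theorem~\ref{th:unb}). This supplement is not needed for the first item.
\item Read literally, the hypotheses printed in \cite{WM} are insufficient. The terminal condition and the boundedness condition are both used in the proofs there, and we give a counterexample to the omission of each.
\end{itemize}

Sections~\ref{s:prob} and~\ref{s:dmpc} describe the system and the controller. Section~\ref{s:prop} states the main result, Section~\ref{s:unb} treats unbounded inputs, Section~\ref{s:ex} gives the counterexamples, and Section~\ref{s:con} concludes. The proofs are in the appendices; the whole proof of the main result is Appendix~\ref{a:main}.

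\paragraph{Notation.}
We write $\|x\|_Q^2=x^\top Qx$. The Minkowski sum is $\oplus$, and $\X\ominus\mathcal Y=\{x: x+y\in\X\ \forall y\in\mathcal Y\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{JW}. Numbered statements of \cite{WM} refer to its arXiv version.

\section{Problem statement}\label{s:prob}

Each agent $i\in\{1,\dots,M\}$ has a neighbourhood $\Ni$ containing $i$, and obeys $x_i^+=A_\Ni x_\Ni+B_iu_i+w_i$. Stacking the agents gives
\begin{equation}\label{e:sys}
x(k+1)=Ax(k)+Bu(k)+w(k).
\end{equation}

\begin{assumption}\label{as:sets}
The state is measured. The constraint sets $\X=\prod_i\X_i$ and $\U=\prod_i\U_i$ are closed and convex. The disturbance lies in a non-empty compact convex set $\W=\prod_i\W_i$.
\end{assumption}

We do not require that $\X$ be bounded or that $0\in\W$. The local stage costs $\ell_i(x_\Ni,u_i)=\|x_\Ni\|^2_{Q_\Ni}+\|u_i\|^2_{R_i}$ have positive-definite weights. Since $i\in\Ni$, their sum has the form
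\[
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2,\qquad Q\succ0,\quad R\succ0 .
\]
States and disturbances are measured by $|x|:=\|x\|_Q$, and $|w|_\infty:=\sup_{k\ge0}|w(k)|$.

\begin{definition}
A closed loop is \emph{ISS on a set $\X_N$} if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that $|x(k)|\le\beta(|x(0)|,k)+\sigma(|w|_\infty)$ for all $k\ge0$, all $x(0)\in\X_N$ and all disturbance sequences in $\W$.
\end{definition}

\section{Robust DMPC formulation}\label{s:dmpc}

This section recalls the controller of \cite{WM}, with horizon $N\ge1$.

\subsection{Constraint tightening}

Fix a gain $K$ and let $A_K=A+BK$. With $\mathcal R(0)=\{0\}$ and $\mathcal R(t+1)=\mathcal R(t)\oplus A_K^t\W$, set
\[
\bar\X(t)=\X\ominus\mathcal R(t),\qquad \bar\U(t)=\U\ominus K\mathcal R(t).
\]
The definition of $\ominus$ gives
\begin{equation}\label{e:nest}
\bar\X(t+1)\oplus A_K^t\W\subseteq\bar\X(t),\qquad
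\bar\U(t+1)\oplus KA_K^t\W\subseteq\bar\U(t).
\end{equation}
In \cite{WM} each agent imposes a projection of these sets. Now $\bar\X(t)=\prod_i(\X_i\ominus T_i\mathcal R(t))$, where $T_ix=x_i$, and $\bar\U(t)$ is a product in the same way. The projected constraints taken together are therefore equivalent to the global ones, and we use the latter.

\subsection{Terminal cost}

Let $V_{f_i}(x_i)=x_i^\top P_{f_i}x_i$ with $P_{f_i}\succ0$, and $V_f=\sum_iV_{f_i}$. Stack the local terminal laws $u_i=K_{f_i}x_\Ni$ as $u=K_fx$, and let $A_f=A+BK_f$. The following is \cite[(19c)--(19d)]{WM}.

\begin{assumption}\label{as:cost}
There are functions $\gamma_i$ such that, for all $x$, $\sum_i\gamma_i(x_\Ni)\le0$ and
\[
V_{f_i}(T_iA_fx)-V_{f_i}(x_i)\le-\ell_i(x_\Ni,K_{f_i}x_\Ni)+\gamma_i(x_\Ni),\qquad i=1,\dots,M.
\]
\end{assumption}

Summing over the agents yields
\begin{equation}\label{e:lyap}
\ell(x,K_fx)+V_f(A_fx)\le V_f(x).
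\end{equation}

\subsection{Adaptive terminal sets}

Given $F_i\succ0$, let $\Omega(\alpha)=\prod_i\{x_i:x_i^\top F_ix_i\le\alpha_i\}$. The vector $\alpha$ is chosen online from a fixed non-empty set $\mathcal A\subseteq(0,\infty)^M$. This may be the set of all vectors satisfying the next assumption, or any subset, such as one certified by linear matrix inequalities.

\begin{assumption}\label{as:term}
For every $\alpha\in\mathcal A$ and every $\xi\in\Omega(\alpha)\oplus A_K^{N-1}\W$:
\begin{enumerate}
\item[(a)] $A_f\xi\in\Omega(\alpha)$;
\item[(b)] $\xi\in\bar\X(N-1)$ and $K_f\xi\in\bar\U(N-1)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{r:term}
Part (a) is \cite[Definition~1]{WM}. Part (b) is what \cite[Appendix~A.1]{WM} asserts of the shifted solution at $t=N-1$. The design condition \cite[(38)]{WM} asks only that $\Omega(\alpha)\subseteq\X$ and $K_f\Omega(\alpha)\subseteq\U$, which does not suffice (Section~\ref{s:ex1}). Part (b) replaces these two right-hand sides by $\bar\X(N)$ and $\bar\U(N-1)\ominus K_fA_K^{N-1}\W$. Both are product sets, so the distributed structure is unchanged.
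\end{remark}

\subsection{Optimisation problem}

A \emph{plan} is a tuple $z=(\bar x(0),\dots,\bar x(N);\bar u(0),\dots,\bar u(N-1))$ with $\bar x(t+1)=A\bar x(t)+B\bar u(t)$. Plans form a finite-dimensional vector space, on which the MPC cost
\[
\nJ z^2:=V_f(\bar x(N))+\sum_{t=0}^{N-1}\ell(\bar x(t),\bar u(t))
\]
is a positive-definite quadratic form. Thus $\nJ\cdot$ is a Euclidean norm. Let $\Z(x)$ be the set of plans with
\[
\bar x(0)=x,\qquad \bar x(t)\in\bar\X(t),\ \ \bar u(t)\in\bar\U(t)\ \ (0\le t<N),\qquad
\bar x(N)\in\Omega(\alpha)\ \text{for some }\alpha\in\mathcal A .
\]
The feasible set is $\X_N=\{x:\Z(x)\ne\emptyset\}$, and problem \cite[(22)]{WM} becomes
\begin{equation}\label{e:mpc}
\psi(x):=\min\{\nJ z: z\in\Z(x)\}.
\end{equation}
The optimal cost is $\psi(x)^2$, and $\psi(x)\ge|x|$. The controller applies the first input of a minimiser at $x(k)$. As in \cite{WM}, this definition presupposes that the minimum is attained, which holds for instance if $\bigcup_{\alpha\in\mathcal A}\Omega(\alpha)$ is closed.

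\section{Properties of the closed-loop system}\label{s:prop}

Define a linear map $S$ from plans to plans, and a linear map $D$ from disturbances to plans, by
\begin{align*}
Sz&=\big(\bar x(1),\dots,\bar x(N),A_f\bar x(N);\ \bar u(1),\dots,\bar u(N-1),K_f\bar x(N)\big),\\
Dw&=\big(w,\dots,A_K^{N-1}w,A_fA_K^{N-1}w;\ Kw,\dots,KA_K^{N-2}w,K_fA_K^{N-1}w\big).
\end{align*}
When $N=1$, each list of inputs consists of its last entry. Let $d=\max_{|w|=1}\nJ{Dw}$.

\begin{lemma}\label{l:shift}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold.
\begin{enumerate}
\item[(i)] If $z\in\Z(x)$ and $w\in\W$, then $Sz+Dw\in\Z(Ax+B\bar u(0)+w)$.
\item[(ii)] Every plan satisfies $\nJ{Sz}^2\le\nJ z^2-\ell(\bar x(0),\bar u(0))$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Recursive feasibility]\label{th:rf}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold and let $x(0)\in\X_N$. For every disturbance sequence in $\W$, the closed loop \eqref{e:sys}, \eqref{e:mpc} satisfies $x(k)\in\X_N\subseteq\X$ and $u(k)\in\U$ for all $k\ge0$.
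\end{theorem}

\begin{proof}[Proof of Lemma~\ref{l:shift} and Theorem~\ref{th:rf}]
See Appendix~\ref{a:rf}.
\end{proof}

\begin{theorem}[ISS]\label{th:iss}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold and let $\U$ be bounded. There are $c>1$, $\rho\in(0,1)$ and $g>0$ such that, for every $x(0)\in\X_N$ and every disturbance sequence in $\W$, the closed loop \eqref{e:sys}, \eqref{e:mpc} satisfies
\[
|x(k)|\le c\rho^k|x(0)|+g|w|_\infty,\qquad k\ge0 .
\]
In particular, it is ISS on $\X_N$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:iss}.
\end{proof}

\begin{remark}
The proof in \cite[Appendix~A.2]{WM} needs both $\X$ and $\U$ to be bounded, since its constants $c_{i,1}$ and $c_{i,2}$ are upper bounds for weighted norms over these sets. Theorem~\ref{th:iss} needs this of $\U$ only. Controllability of $(A,B)$ and Schur stability of $A_K$ are not used.
\end{remark}

\section{Extension to unbounded input sets}\label{s:unb}

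For an unbounded $\U$, the conclusion of Theorem~\ref{th:iss} can fail (Section~\ref{s:ex2}). The next result shows that the only obstacle is the size of the initial optimal cost.

We say that $\mathcal A$ has \emph{convex radii} if $\{(\sqrt{\alpha_1},\dots,\sqrt{\alpha_M}):\alpha\in\mathcal A\}$ is convex. Averaging the radii averages the sets $\Omega(\alpha)$ in the Minkowski sense. Hence the set of all $\alpha$ satisfying Assumption~\ref{as:term} has convex radii. So does any set described, as in \cite[Section~5.3]{WM}, by linear matrix inequalities in the $\sqrt{\alpha_i}$ and auxiliary variables.

\begin{theorem}\label{th:unb}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold and let $\mathcal A$ have convex radii. There is $\lambda\in(0,1)$, depending only on $A$, $B$, $K_f$, $N$ and the cost weights, such that every closed-loop trajectory starting in $\X_N$, with disturbances in $\W$, satisfies
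\begin{equation}\label{e:unb}
|x(k)|\le2\lambda^k\psi(x(0))+\frac{2d}{1-\lambda}|w|_\infty,\qquad k\ge0 .
\end{equation}
If $\psi$ is bounded on bounded subsets of $\X_N$, the closed loop is ISS on $\X_N$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:unb}.
\end{proof}

The last hypothesis follows from the class-$\mathcal K$ upper bound on the optimal cost that is asserted at the start of \cite[Appendix~A.2]{WM}.

\section{Counterexamples}\label{s:ex}

Each example has a single agent, a controllable pair $(A,B)$ and a Schur matrix $A_K$.

\subsection{Untightened terminal conditions}\label{s:ex1}

Take any $N\ge1$ and
\[
x^+=2x+u+w,\qquad \X=\U=[-2,2],\qquad \W=[-\tfrac34,\tfrac34].
\]
Let $K=K_f=-2$, $Q=R=1$, $P_f=5$ and $\Omega=[-1,1]$. Then $A_K=A_f=0$, so Assumptions~\ref{as:sets}, \ref{as:cost} and~\ref{as:term}(a) hold, with $\gamma_1=0$. Also $\Omega\subseteq\X$ and $K_f\Omega\subseteq\U$, as \cite[(38)]{WM} requires. For $t\ge1$ we have $\bar\X(t)=[-\frac54,\frac54]$ and $\bar\U(t)=[-\frac12,\frac12]$.

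The state $x(0)=\frac54+2^{-N-1}$ is feasible. Indeed, the inputs $-2,-\frac12,\dots,-\frac12$ give $\bar x(t)=\frac12+2^{t-N-1}\in\Omega$ for $1\le t\le N$. However, under $w\equiv\frac34$ every input in $\U$ gives $x^+-\frac54\ge2(x-\frac54)$. The state therefore leaves $\X$, and feasibility is lost. So Assumption~\ref{as:term}(b) cannot be replaced by \cite[(38)]{WM}.

\subsection{An unbounded input set}\label{s:ex2}

Let $x=(p,q)$, $x^+=(q,u)$, $\W=\{0\}$, $\U=\mathbb R$ and $N=3$. Take the closed convex set
\[
\X=\{(p,q):p<1,\ q\le2-(1-p)^{-1}\}.
\]
Let $K=K_f=0$, $Q=I$, $R=1$ and $P_f=\operatorname{diag}(1,2)$, and let $\Omega$ be the disc of radius $\frac14$ about the origin. Assumptions~\ref{as:sets}--\ref{as:term} hold.

For $0<\varepsilon\le\frac12$, the state $x(0)=(0,1-\varepsilon)$ is feasible, with inputs $2-1/\varepsilon,0,0$. The constraint $x(1)=(1-\varepsilon,u(0))\in\X$ forces $|x(1)|\ge1/\varepsilon-2$, whereas $|x(0)|\le1$ and $w\equiv0$. Letting $\varepsilon\to0$ excludes every ISS estimate on $\X_N$.

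\section{Conclusions}\label{s:con}

With terminal sets admissible for the tightened constraints, the robust DMPC scheme of \cite{WM} is recursively feasible. With bounded inputs as well, it is exponentially ISS. The proof rests on writing the shifted solution as $Sz+Dw$ and measuring it in the norm defined by the cost. The network structure enters only through the product form of the constraints and the summed inequality \eqref{e:lyap}.

\appendix

\section{Proofs in Section~\ref{s:prop}}\label{a:main}

\subsection{Proof of Lemma~\ref{l:shift} and Theorem~\ref{th:rf}}\label{a:rf}

(i) The plan $Sz+Dw$ starts at $\bar x(1)+w=Ax+B\bar u(0)+w$. For $t\le N-2$, its state $\bar x(t+1)+A_K^tw$ and input $\bar u(t+1)+KA_K^tw$ lie in $\bar\X(t)$ and $\bar\U(t)$ by \eqref{e:nest}. Its remaining entries are $\xi$, $K_f\xi$ and $A_f\xi$, where $\xi=\bar x(N)+A_K^{N-1}w$. They satisfy their constraints by Assumption~\ref{as:term}, with the same $\alpha$ as $z$.

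(ii) The shift removes the first stage cost and replaces the right side of \eqref{e:lyap}, evaluated at $\bar x(N)$, by the left side.

Theorem~\ref{th:rf} follows from (i) by induction, since $\bar\X(0)=\X$ and $\bar\U(0)=\U$. \qed

\subsection{Proof of Theorem~\ref{th:iss}}\label{a:iss}

Let $\delta=\min_{w\in\W}|w|$, which is zero in the usual case $0\in\W$. We first show that, for some $c>1$,
\begin{equation}\label{e:up}
\psi(x)^2\le c^2(|x|^2+\delta^2),\qquad x\in\X_N .
\end{equation}
A plan is linear in its initial state and its inputs, and the sets $\bar\U(t)$ are bounded. Hence $\psi(x)\le a(1+|x|)$ on $\X_N$ for some $a$. This proves \eqref{e:up} if $\delta>0$, and proves it outside any given neighbourhood of the origin if $\delta=0$.

If $\delta=0$, then $0\in\W$, so the tightened sets decrease with $t$ by \eqref{e:nest}. Fix $\alpha\in\mathcal A$. By Assumption~\ref{as:term}, the plan generated by $\bar u=K_f\bar x$ from $x\in\Omega(\alpha)$ stays in $\Omega(\alpha)$ and belongs to $\Z(x)$. This plan is linear in $x$, so for some $a'$
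\begin{equation}\label{e:loc}
\psi(x)\le a'|x|\quad\text{on the neighbourhood }\Omega(\alpha)\text{ of the origin}.
\end{equation}
This completes \eqref{e:up}.

Put $\rho=\sqrt{1-c^{-2}}$. Let $z$ be the minimiser used at $x$, and let $x^+$ be the next state under the disturbance $w$. Lemma~\ref{l:shift}(ii) and \eqref{e:up} give
\[
\nJ{Sz}^2\le\psi(x)^2-|x|^2\le\rho^2\psi(x)^2+\delta^2 .
\]
By Lemma~\ref{l:shift}(i) and the triangle inequality,
\[
\psi(x^+)\le\nJ{Sz}+\nJ{Dw}\le\rho\,\psi(x)+\delta+d|w| .
\]
Iterating, and using \eqref{e:up} at $x(0)$, we obtain
\[
|x(k)|\le\psi(x(k))\le c\rho^k\big(|x(0)|+\delta\big)+\frac{\delta+d|w|_\infty}{1-\rho}.
\]
Since $\delta\le|w|_\infty$, the theorem holds with $g=c+(1+d)/(1-\rho)$. If $0\in\W$, it holds with $g=d/(1-\rho)$. \qed

\section{Proof in Section~\ref{s:unb}}\label{a:unb}

We use the standard fact that a projection onto a convex set is the average of the identity and a non-expansive map \cite{BC}, and derive the instance we need.

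By Lemma~\ref{l:shift}(ii), $S$ is non-expansive for $\nJ\cdot$, and
\[
\nJ z^2-\nJ{S^Nz}^2\ge\sum_{t=0}^{N-1}\ell(\bar x(t),\bar u(t))>0
\]
for every non-zero plan $z$. The space of plans is finite-dimensional, so the operator norm $\theta$ of $S^N$ is less than $1$.

Let $z$ and $z^+$ be the minimisers at consecutive states $x$ and $x^+$, and let $y=Sz+Dw$. Convex radii make $\bigcup_{\alpha\in\mathcal A}\Omega(\alpha)$ convex, and hence $\Z(x^+)$ is convex. This set contains $y$ and has least-norm element $z^+$, so $\langle z^+,y-z^+\rangle_J\ge0$. Equivalently, $v=2z^+-y$ satisfies $\nJ v\le\nJ y$. Since $z^+=\frac12(y+v)$, for every $j\ge0$
\[
\nJ{S^jz^+}\le\tfrac12\nJ{S^jy}+\tfrac12\nJ y\le\tfrac12\nJ{S^{j+1}z}+\tfrac12\nJ z+d|w| .
\]
Define $\mu(z)=\sum_{j=0}^{N-1}2^{-j}\nJ{S^jz}$, so that $\nJ z\le\mu(z)\le2\nJ z$. Summing the last display with weights $2^{-j}$ gives
\[
\mu(z^+)\le\mu(z)-2^{-N}\big(\nJ z-\nJ{S^Nz}\big)+2d|w|\le\lambda\mu(z)+2d|w|,
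\]
where $\lambda=1-2^{-N-1}(1-\theta)$. Iteration proves \eqref{e:unb}.

Finally, suppose that $\psi$ is bounded on bounded subsets of $\X_N$. With $\delta$ as in Appendix~\ref{a:iss}, set
\[
b(s)=\sup\{\psi(x):x\in\X_N,\ |x|+\delta\le s\},\qquad \sup\emptyset=0 .
\]
This function is finite and non-decreasing. It is $O(s)$ near zero: trivially if $\delta>0$, and by \eqref{e:loc}, which did not use boundedness of $\U$, if $\delta=0$. Thus $b\le\eta$ for some $\eta\in\mathcal K_\infty$, and
\[
\psi(x(0))\le\eta(|x(0)|+\delta)\le\eta(2|x(0)|)+\eta(2|w|_\infty).
\]
Substituting this into \eqref{e:unb} gives ISS. \qed

\begin{thebibliography}{99}

\bibitem{AKLA} I.~Alvarado, P.~Krupa, D.~Limon and T.~Alamo. Tractable robust MPC design based on nominal predictions. \emph{Journal of Process Control}, 2022.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

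\bibitem{CRZ} L.~Chisci, J.~A.~Rossiter and G.~Zappa. Systems with persistent disturbances: predictive control with restricted constraints. \emph{Automatica} 37, 1019--1028, 2001.

\bibitem{Conte} C.~Conte, C.~N.~Jones, M.~Morari and M.~N.~Zeilinger. Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. \emph{Automatica} 69, 2016.

\bibitem{DEL} G.~Darivianakis, A.~Eichler and J.~Lygeros. Distributed model predictive control for linear systems with adaptive terminal sets. \emph{IEEE Transactions on Automatic Control} 65(3), 2020.

\bibitem{JW} Z.-P.~Jiang and Y.~Wang. Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica} 37, 857--869, 2001.

\bibitem{JL} A.~Joki\'c and M.~Lazar. On decentralized stabilization of discrete-time nonlinear systems. \emph{American Control Conference}, 2009.

\bibitem{LKZ} A.~P.~Leeman, J.~K\"ohler and M.~N.~Zeilinger. Guaranteed robust nonlinear MPC via disturbance feedback. arXiv:2509.18760, 2025.

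\bibitem{LM} D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky and M.~M.~Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. arXiv:2009.12294, 2020.

\bibitem{Limon} D.~Limon et al. Input-to-state stability: a unifying framework for robust model predictive control. In \emph{Nonlinear Model Predictive Control: Towards New Challenging Applications}, 1--26. Springer, 2009.

\bibitem{RMD} J.~B.~Rawlings, D.~Q.~Mayne and M.~Diehl. \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd edition. Nob Hill, 2017.

\bibitem{RH} A.~Richards and J.~How. Robust stable model predictive control with constraint tightening. \emph{American Control Conference}, 2006.

\bibitem{WM} Y.~Wang and C.~Manzie. Robust distributed model predictive control of linear systems: analysis and synthesis. arXiv:2005.04006, 2020. A journal version, not examined here, appeared in \emph{Automatica} in 2022.

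\end{thebibliography}

\end{document}
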